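# Non-Crossing of Robust Expectiles at Unimodal Densities: The $L_2E$ Criterion Is the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fitting an asymmetric normal density by the $L_2E$ criterion gives a robust counterpart of the $\tau$-expectile. We ask whether the fitted location increases with $\tau$ when the scale is fitted as well. The question is posed for the density power divergence with tuning constant $\alpha>0$, where $L_2E$ is the case $\alpha=1$. We prove that the global minimizers are strictly ordered in $\tau$ at every unimodal density if and only if $\alpha\ge1$. No symmetry or moment condition is needed, and the order holds even when the minimizers are not unique. Any prescribed pair of levels is reversed by a bounded decreasing density if $\alpha<1$, and by a bimodal density for every $\alpha$. At log-concave densities the order holds for all $\alpha>0$. In both positive cases, it survives sampling and small contamination for levels separated from each other and from 0 and 1. It also implies that, in a linear location–scale model with such errors, any two levels outside a countable set identify all relevant features at the population level.

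**Keywords:** asymmetric normal distribution; density power divergence; expectile crossing; feature screening; unimodality

**MSC:** 62F35; 62G35; 62J05; 60E15

## 1. Introduction

Expectiles [1] describe a distribution through locations indexed by a level $\tau\in(0,1)$. They are used to detect heteroscedasticity and to screen features in high-dimensional regression [2,3]. These uses rely on a higher level giving a higher location. For expectiles, M-quantiles [4] and generalized quantiles [5] at a fixed scale, this is automatic, because $\tau$ enters the estimating function as a monotone weight.

To resist outliers, Wu, Han and Wang [6] applied the $L_2E$ criterion of Scott [7] to the asymmetric normal density. They derived a criterion in location and scale, set the scale to one, and built a screening method on the result. The $L_2E$ criterion is a member of the density power divergence family [8], whose tuning constant is usually taken in $(0,1]$ and which has also been used for screening [9]. In these criteria $\tau$ appears inside an exponential. The score is then not monotone in $\tau$, the fitted scale changes with $\tau$, and the global minimizer can jump. It is therefore natural to ask whether these robust expectiles can cross.

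The closest earlier work concerns uniqueness for a single loss. Redescending location functionals can be non-unique [10], and the role of unimodality is studied in [11]. Location–scatter functionals are treated in [12,13]. For Gaussian kernels, uniqueness is related to the (B)-theorem [14], which Ammari [15] recently extended to non-symmetric convex sets by optimizing over translations. To our knowledge, none of this work compares the fits at two asymmetry levels.

This paper determines the tuning constants for which the fits are ordered. There are three main findings. (1) For $\alpha\ge1$, robust expectiles never cross at a unimodal density, although they need not be unique. (2) For every $\alpha\in(0,1)$, they cross at some unimodal density. Thus $L_2E$ is the only member of the usual range $(0,1]$ with the non-crossing property. (3) At log-concave densities they never cross, whatever the value of $\alpha>0$.

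Section 2 defines the functional, and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 concludes. All proofs are in Appendix A.

## 2. Model and Method

### 2.1. Divergence Criterion for the Asymmetric Normal Distribution

Let $\rho_\tau(t)=|\tau-I(t\le0)|\,t^2$, and let $g$ be the asymmetric normal density, proportional to $\exp\{-\rho_\tau((y-\mu)/\sigma)\}$. For a distribution $F$ and $\alpha>0$, the density power divergence criterion [8] is $\int g^{1+\alpha}dy-(1+1/\alpha)\int g^\alpha dF$. Up to a positive factor free of $(\mu,\sigma)$, it equals

$$
L_\tau(\mu,\sigma;F)=\frac1{\sigma^{\alpha}}\left[c-\int\exp\left\{-\alpha\rho_\tau\Big(\frac{y-\mu}{\sigma}\Big)\right\}dF(y)\right],\qquad c=\frac{\alpha}{(1+\alpha)^{3/2}}. \tag{1}
$$

Note that $0<c\le 2/3^{3/2}<1/2$. For $\alpha=1$ and an empirical $F$, (1) is proportional to the criterion in Proposition 1 of [6].

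### 2.2. Robust Expectiles

Define the set of *robust $\tau$-expectiles* by

$$
\mathcal R_\tau(F)=\{\mu:\ (\mu,\sigma)\text{ minimizes }L_\tau(\cdot,\cdot\,;F)\text{ over }\mathbb R\times(0,\infty)\text{ for some }\sigma\}.
$$

This set is nonempty and compact when $F$ has no atoms (Lemma A1). It is equivariant under increasing affine maps. It consists of the ordinary $\tau$-expectile when $F$ is asymmetric normal with the same $\tau$, but differs from it in general.

A density is *unimodal* if it is nondecreasing to the left of some point and nonincreasing to the right. It may be unbounded or discontinuous. With the scale held fixed, as in the screening method of [6], the order follows from a likelihood ratio argument in the spirit of Ibragimov [16].

**Proposition 1.** *Let $F$ have a unimodal density, and fix $\alpha,\sigma>0$. Then $L_\tau(\cdot,\sigma;F)$ has a unique minimizer, which is strictly increasing in $\tau$.*

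A fixed scale makes the fit depend on the units of the response. From now on the scale is fitted, and the answer then depends on $\alpha$.

## 3. The Non-Crossing Property

We use the following two conditions.

(C1) $F$ has a unimodal density and $\alpha\ge1$.

(C2) $F$ has a log-concave density and $\alpha>0$.

### 3.1. Unimodal Distributions

**Theorem 1.** *Under (C1), for all $0<\tau_1<\tau_2<1$,*

$$
\max\mathcal R_{\tau_1}(F)<\min\mathcal R_{\tau_2}(F). \tag{2}
$$

*In particular, $\mathcal R_\tau(F)$ is a single point for all but countably many $\tau$.*

The theorem covers Student, Cauchy, Pareto and log-normal errors. The next result shows that neither part of (C1) can be dropped, and that (2) is not a consequence of uniqueness.

**Theorem 2.** *Let $0<\tau_1<\tau_2<1$.*

*(a) For every $\alpha\in(0,1)$, some bounded decreasing density on $[0,\infty)$ satisfies $\min\mathcal R_{\tau_1}>\max\mathcal R_{\tau_2}$.*

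*(b) For every $\alpha>0$, some equal mixture of a uniform and an exponential density with disjoint supports satisfies the same inequality.*

*(c) For $\alpha=1$ and every $\tau\in(0,1)$, there is a bounded nonincreasing density on $[0,1]$ for which $\mathcal R_\tau$ has at least two points.*

Ordinary expectiles correspond to the limit $\alpha=0$ and do not cross [1]. So the non-crossing property is lost for every small positive $\alpha$, and it returns exactly at $L_2E$.

### 3.2. Log-Concave Distributions

**Theorem 3.** *Under (C2), $L_\tau$ has exactly one stationary point $(\mu_\tau,\sigma_\tau)$, which is its minimizer. The functions $\mu_\tau$ and $\sigma_\tau/\sqrt{1-\tau}$ are strictly increasing in $\tau$, and $\sigma_\tau/\sqrt\tau$ is strictly decreasing. In particular, (2) holds.*

The uniqueness assertion is a one-dimensional relative of the results in [14,15], which concern linear dilations. To compare levels we must stretch only one half of the kernel. Lemma A6 is the covariance inequality that allows this.

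### 3.3. Contaminated Samples and Feature Screening

Write $\|H-F\|_\infty$ for the Kolmogorov distance.

**Corollary 1.** *Assume (C1) or (C2), and let $\delta\in(0,1/2)$. There is $\epsilon>0$, depending on $F$, $\alpha$ and $\delta$, such that every distribution $H$ with $\|H-F\|_\infty\le\epsilon$ satisfies (2) for all $\tau_1,\tau_2\in[\delta,1-\delta]$ with $\tau_2-\tau_1\ge\delta$. With probability at least $1-2e^{-n\epsilon^2/2}$, this applies to the empirical distribution of $n$ independent draws from $F$ after any $\lfloor n\epsilon/2\rfloor$ of them are replaced arbitrarily.*

Next consider the linear location–scale model

$$
y=\boldsymbol x^T\boldsymbol\beta+(\boldsymbol x^T\boldsymbol\gamma)\,\varepsilon, \tag{3}
$$

where $\varepsilon\sim F$ is independent of $\boldsymbol x$. Assume that $\boldsymbol x^T\boldsymbol\gamma>0$ almost surely, that $\mathbb E(\boldsymbol x^T\boldsymbol\gamma)^{-\alpha}<\infty$, and that no nontrivial linear combination of the covariates vanishes almost surely. Let $(\boldsymbol\beta^\tau,\boldsymbol\gamma^\tau)$ minimize $\mathbb E\,L_\tau(\boldsymbol x^T\boldsymbol\beta',\boldsymbol x^T\boldsymbol\gamma';F_{y|\boldsymbol x})$ over pairs with $\boldsymbol x^T\boldsymbol\gamma'>0$ almost surely.

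**Corollary 2.** *In this setting, assume (C1) or (C2). For all $\tau_1<\tau_2$, we have $\boldsymbol x^T\boldsymbol\beta^{\tau_1}<\boldsymbol x^T\boldsymbol\beta^{\tau_2}$ almost surely. If both levels lie outside a countable set, which is empty under (C2), then*

$$
\operatorname{supp}\boldsymbol\beta^{\tau_1}\cup\operatorname{supp}\boldsymbol\beta^{\tau_2}=\operatorname{supp}\boldsymbol\beta\cup\operatorname{supp}\boldsymbol\gamma,\qquad
\operatorname{supp}(\boldsymbol\beta^{\tau_2}-\boldsymbol\beta^{\tau_1})=\operatorname{supp}\boldsymbol\gamma .
$$

Hence two levels reveal every relevant feature, and their difference isolates the features that drive the scale.

## 4. Examples

The examples below prove Theorem 2, with parameters chosen in Appendix A. Let $U_\eta$ be the uniform law on $[0,\eta]$ and $\mathrm{Exp}$ the standard exponential law. After normalization, a uniform law is fitted equally well at all levels, whereas an exponential law is fitted better at lower levels.

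**Example 1.** *Let $\alpha<1$ and $F=qU_\eta+(1-q)\mathrm{Exp}$, with $q$ slightly above $c$ and $\eta$ small.*

At the lower level the best fit has a scale of order one and a positive location. At the higher level it collapses onto the spike at zero. The construction needs $\alpha<1$: the exponential part contributes at most a multiple of $\sigma^{1-\alpha}$ to a fit of scale $\sigma$, and this must vanish as $\sigma\to0$.

**Example 2.** *Let $\alpha>0$, and let $F$ mix equally $\mathrm{Exp}$ and the uniform law on $[-M-\eta,-M]$, with $M$ large.*

The lower level selects the right component, and the higher level selects the left one.

**Example 3.** *Let $\alpha=1$ and $F=qU_\eta+(1-q)U_1$, with $q$ slightly above $c$ and $\eta$ small.*

For a suitable $\eta$, a narrow fit and a wide fit with different locations are both optimal.

## 5. Conclusions

With location and scale both fitted, robust expectiles are ordered at all unimodal densities exactly when $\alpha\ge1$. They are ordered at all log-concave densities for every $\alpha>0$. This gives a reason to prefer $L_2E$ when several levels are compared and the errors may be heavy-tailed.

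The constant in Corollary 1 is not explicit. Corollary 2 is a population statement and gives no guarantee for a particular screening algorithm. It remains open which classes between the log-concave and the unimodal densities preserve the order for a given $\alpha<1$.

## Appendix A

Put $a=\sigma/\sqrt{\alpha(1-\tau)}$ and $b=\sigma/\sqrt{\alpha\tau}$, and define

$$
k(y)=\exp\Big\{-\frac{(\mu-y)_+^2}{a^2}-\frac{(y-\mu)_+^2}{b^2}\Big\},\qquad B=B(\mu,a,b)=\int k\,dF .
$$

The level fixes the ratio $\kappa=a/b=\sqrt{\tau/(1-\tau)}$, which increases with $\tau$. Minimizing (1) means maximizing $(B-c)/b^\alpha$ at fixed $\kappa$. The kernel $k$ is continuously differentiable, and $w=-k'/k$ is Lipschitz and strictly increasing. The stationarity equations are

$$
\int k'\,dF=0, \tag{A1}
$$

$$
\alpha B+\int(y-\mu)k'\,dF=\alpha c. \tag{A2}
$$

If $F$ has a density, (A1) forces $0<F(\mu)<1$. Subscripts $1,2$ refer to two triples $(\mu_i,a_i,b_i)$.

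**Lemma A1.** *Let $F$ have no atoms and let $\delta\in(0,1/2)$. There are $\epsilon>0$ and a compact set in $\mathbb R\times(0,\infty)$ with the following property. If $\|H-F\|_\infty\le\epsilon$ and $\tau\in[\delta,1-\delta]$, then $L_\tau(\cdot,\cdot\,;H)$ attains its minimum, and all minimizers lie in that set.*

**Proof.** Since $k$ has total variation 2, $|B_H-B_F|\le2\epsilon$. Take $\epsilon=c/8$. At $\mu=0$ and a fixed large $\sigma$, we have $B_H>2/3>c$ for all the stated $H$ and $\tau$. Hence $\inf L_\tau<-\zeta$ for a fixed $\zeta>0$.

On $\{L_\tau\le-\zeta\}$ we have $\sigma^{-\alpha}\ge\zeta$ and $B_F>c/2$. As $F$ has no atoms, $\sup_\mu B_F\to0$ when $\sigma\to0$. Also $B_F\to0$ when $|\mu|\to\infty$ with $\sigma$ bounded. Both limits are uniform in $\tau$, so these sublevel sets lie in one compact set. □

Whenever $F$ has a unimodal density $f$, we translate a mode to 0. For $0<v<\operatorname{ess\,sup}f$, the set $\{f>v\}$ is, up to a point, an interval with endpoints $y_v^-\le0\le y_v^+$, not both zero.

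**Lemma A2.** *Let $f$ be unimodal with mode 0. Let $\phi$ be Lipschitz with $y\phi(y)\ge0$ for all $y$. Then $\int\phi'f\ge0$, with equality only if $\phi(y_v^-)=\phi(y_v^+)=0$ for almost every $v$. The inequality is strict if $\phi$ vanishes only at 0, or if $\phi<0$ on $(-\infty,0)$ and $F(0)>0$.*

**Proof.** By Fubini's theorem, $\int\phi'f=\int\{\phi(y_v^+)-\phi(y_v^-)\}\,dv$. □

**Lemma A3.** *Let $f$ be unimodal, and let two triples satisfy (A1). If $\mu_2\le\mu_1$, $a_2\ge a_1$ and $b_2\le b_1$, then the triples coincide.*

**Proof.** Let $r=k_1/k_2$. Checking the regions $y\le\mu_2$, $\mu_2\le y\le\mu_1$ and $y\ge\mu_1$ shows that $(\log r)'=w_2-w_1\ge0$. Thus Lemma A2 applies to $\phi=k_1-r(0)k_2$, and $\int\phi'f=0$ by (A1). Letting $v\downarrow0$ in the equality condition shows that $r$ is constant on the support of $f$. Both $\mu_i$ are interior to this support.

However, $r$ is strictly increasing on $(\mu_2,\mu_1)$. It is also strictly increasing on $(-\infty,\mu_2)$ if $a_2>a_1$, and on $(\mu_1,\infty)$ if $b_2<b_1$. So the triples coincide. □

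**Proof of Proposition 1.** The positive function $B$ tends to zero as $|\mu|\to\infty$, so it has a maximizer, which satisfies (A1). At fixed $\sigma$, the width $a$ increases and $b$ decreases strictly with $\tau$. Both assertions follow from Lemma A3. □

**Proof of Theorem 1.** Let $(\mu_i,a_i,b_i)$ be optimal at $\kappa_i$, where $\kappa_1<\kappa_2$, and suppose that $\mu_2\le\mu_1$. Lemma A3 excludes the case $a_2\ge a_1$, $b_2\le b_1$. Since $a_2/a_1>b_2/b_1$, one triple therefore has both widths strictly larger than the other.

Reflecting $F$ replaces $(\mu,a,b)$ by $(-\mu,b,a)$ and $\kappa$ by $1/\kappa$. After the indices are exchanged, all our assumptions are preserved. We may thus assume

$$
\mu_2\le\mu_1,\qquad a_2>a_1,\qquad b_2>b_1 .
$$

*Case 1: $\mu_2\ge0$.* We show that the scale equation cannot hold for both triples. Put $T_i=\int(yk_i)'f$. By (A1) and (A2),

$$
T_i+(\alpha-1)B_i=\alpha c,\qquad i=1,2. \tag{A3}
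$$

Optimality of $\mu_2$ gives $B_2\ge B(\mu_1,a_2,b_2)\ge B_1$. As $\alpha\ge1$, it suffices to prove $T_2>T_1$.

The ratio $r=k_1/k_2$ is strictly increasing on $(-\infty,\mu_1]$, so $r(0)\le r(\mu_2)=k_1(\mu_2)\le1$. On $[\mu_1,\infty)$, the function $\log r$ has the sign of $(y-\mu_2)/b_2-(y-\mu_1)/b_1$. This expression is affine, decreasing, and nonnegative at $\mu_1$. Let $y^*\ge\mu_1$ be its zero, and set

$$
\phi(y)=y\{k_2(y)-k_1(y)\}+y^*\{k_1(y)-r(0)k_2(y)\}.
$$

By (A1), $\int\phi'f=T_2-T_1$. We have the two expressions

$$
\frac{\phi(y)}{k_2(y)}=y^*\{r(y)-r(0)\}+y\{1-r(y)\}=y^*\{1-r(0)\}+(y-y^*)\{1-r(y)\}.
$$

The first shows that $\phi(y)<0$ for $y<0$. It also shows that $\phi(y)>0$ when $0<y<\mu_1$ and $r(y)<1$. For every other $y>0$ we have $(y-y^*)\{1-r(y)\}\ge0$, so the second gives $\phi/k_2\ge y^*\{1-r(0)\}\ge0$.

If $\mu_2>0$, then $y^*\{1-r(0)\}>0$, and $\phi$ vanishes only at 0. If $\mu_2=0$, then $F(0)>0$. In either case Lemma A2 yields $T_2>T_1$, contradicting (A3).

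*Case 2: $\mu_2<0$.* We use an exchange argument of the kind familiar from Topkis [17]. Keep $(\mu_i,b_i)$ fixed and define

$$
\Phi_i(\kappa)=b_i^{-\alpha}\{B(\mu_i,\kappa b_i,b_i)-c\}.
$$

Differentiation gives

$$
\Phi_i'(\kappa)=2\kappa^{-3}b_i^{1-\alpha}I_i(\kappa),\qquad I_i(\kappa)=\int_0^\infty t^2e^{-t^2/\kappa^2}f(\mu_i-b_it)\,dt .
$$

We claim that

$$
I_1(\kappa)>I_2(\kappa)\quad\text{for all }\kappa\ge\kappa_1. \tag{A4}
$$

Suppose first that $\mu_1\le0$. Then $f(\mu_1-b_1t)\ge f(\mu_2-b_2t)$ for all $t>0$. The difference has integral $F(\mu_1)/b_1-F(\mu_2)/b_2>0$, which proves (A4).

Suppose next that $\mu_1>0$. Put $a=\kappa b_1\ge a_1$ and $h(x)=x^2e^{-x^2/a^2}$. Since $f(\mu_2-b_2t)\le f(-b_1t)$, it suffices to show that

$$
\int_0^\infty h(x)\{f(\mu_1-x)-f(-x)\}\,dx>0. \tag{A5}
$$

Let $N(x)=\int_0^{\max(x,0)}h$, and set

$$
\phi(y)=N(-y)-N(\mu_1-y)+N(\mu_1)\frac{k_1(y)}{k_1(0)} .
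$$

By (A1), the left side of (A5) equals $\int\phi'f$. For $0<y\le\mu_1$ we have $N(\mu_1-y)<N(\mu_1)$ and $k_1(y)>k_1(0)$, so $\phi(y)>0$. For $y>\mu_1$ only the last term remains, and again $\phi(y)>0$. For $y=-d<0$,

$$
N(\mu_1+d)-N(d)=\int_0^{\mu_1}(x+d)^2e^{-(x+d)^2/a^2}dx
>N(\mu_1)\,e^{-(2\mu_1d+d^2)/a^2}\ge N(\mu_1)\frac{k_1(-d)}{k_1(0)},
$$

where the last step uses $a\ge a_1$. Hence $\phi(-d)<0$. Lemma A2 proves (A5), and so (A4).

Since $\alpha\ge1$ and $b_1<b_2$, we have $b_1^{1-\alpha}\ge b_2^{1-\alpha}$. By (A4), $\Phi_1-\Phi_2$ is strictly increasing on $[\kappa_1,\kappa_2]$. It is nonnegative at $\kappa_1$ by optimality of the first triple. It is therefore positive at $\kappa_2$, contradicting optimality of the second.

This proves (2). The convex hulls of the sets $\mathcal R_\tau(F)$ are thus disjoint, so only countably many of them have positive length. □

For the examples, write $s=a+b$ and $\theta=a/s$. The level fixes $\theta$, which increases with $\tau$. For a finite measure $G$, put

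$$
J_G(\mu,s)=s^{-\alpha}\Big(\int k\,dG-c\Big),\qquad V_\theta(G)=\sup_{\mu,s}J_G(\mu,s).
$$

Maximizing $J_F$ is equivalent to minimizing (1). Note that $\int k\,dy=s\sqrt\pi/2\le s$, and that $\{k\ge e^{-t^2}\}=[\mu-at,\mu+bt]$ has length $st$. If $G$ is carried by $[0,\infty)$ and charges $(0,\infty)$, every maximizer has $\mu>0$, because $\partial_\mu J_G>0$ for $\mu\le0$. We write $U_0$ for the point mass at 0.

**Lemma A4.** *For $q\in(c,1]$ and $\eta>0$, the value $S(q,\eta)=V_\theta(qU_\eta)$ does not depend on $\theta$. Moreover, $S(q,\eta)=\eta^{-\alpha}S(q,1)$ and $0<S(q,1)\le(q-c)c^{-\alpha}$.*

**Proof.** The set $\{k\ge e^{-t^2}\}$ meets $[0,\eta]$ in length at most $\min(st,\eta)$. Equality holds for all $t$ when $\mu=\theta\eta$. So the maximum over $\mu$ is free of $\theta$. The scaling identity is a change of variables, and positivity follows by taking $s$ large. For $\eta=1$, a positive value of $J$ requires $s\ge c$, which gives the upper bound. □

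**Lemma A5.** *Let $G=q_0U_0+q_1\mathrm{Exp}$ with $q_0\ge0$ and $q_1>0$. If $\theta_1<\theta_2$ and $V_{\theta_2}(G)$ is attained, then $V_{\theta_1}(G)>V_{\theta_2}(G)$.*

**Proof.** Let $(\mu_2,s)$ be optimal at $\theta_2$. Put $a_i=\theta_is$, $z=\mu_2/a_2>0$ and $\mu_1=za_1$. Then $k_1(0)=k_2(0)$, and

$$
\{k_i\ge e^{-t^2}\}=[a_i(z-t),\ a_i(z-t)+st].
$$

For $t\le z$, both intervals lie in $[0,\infty)$ and have equal length, and the first lies further left. For $t>z$, their parts in $[0,\infty)$ are $[0,st-a_i(t-z)]$, and the first is strictly longer. Integrating over the level sets gives $\int k_1\,dG>\int k_2\,dG$. □

**Proof of Theorem 2.** Let $\theta_1<\theta_2$ correspond to $\tau_1<\tau_2$.

(a) Put $F_0=cU_0+(1-c)\mathrm{Exp}$. Then $J_{F_0}\le\min(s^{1-\alpha},s^{-\alpha})$, and $J_{F_0}(0,s)>0$ for large $s$. Since $\alpha<1$, the superlevel sets of $J_{F_0}$ at positive heights are compact. So its maximum is positive and attained.

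By Lemma A5, we can choose $v$ with $V_{\theta_2}(F_0)<v<V_{\theta_1}(F_0)$. For $q>c$, choose $\eta$ with $S(q,\eta)=v$, and put $F_q=qU_\eta+(1-q)\mathrm{Exp}$. Let $q\downarrow c$, so that $\eta\to0$ by Lemma A4. For each $\delta>0$ and at both levels,

$$
J_{F_q}\le v+\delta^{1-\alpha}\ \text{ on }\{s\le\delta\},\qquad J_{F_q}\to J_{F_0}\ \text{ uniformly on }\{s\ge\delta\}.
$$

At $\theta_1$, choose $\delta$ with $v+\delta^{1-\alpha}<V_{\theta_1}(F_0)$. The maximizers of $J_{F_q}$ then accumulate only at maximizers of $J_{F_0}$. Their locations are therefore eventually bounded below by a positive constant.

At $\theta_2$, we have $V_{\theta_2}(F_q)\ge v>V_{\theta_2}(F_0)$, so the maximizers have $s\to0$. Positivity of $J_{F_q}$ gives $\int k\,dU_\eta\ge c-s$, and hence $|\mu|\le\eta+O(s)\to0$. The order is thus reversed for $q$ close to $c$.

(b) Put $G=\frac12\mathrm{Exp}$. Since $c<1/2$, the maximum of $J_G$ is positive. It is attained, because $J_G>0$ requires $s\ge c$. By Lemmas A4 and A5, choose $\eta$ so that

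$$
V_{\theta_2}(G)<v:=S(1/2,\eta)<V_{\theta_1}(G).
$$

Take $F$ as in Example 2. At either level the maximum of $J_F$ is at least $\max\{v,V_\theta(G)\}$, so every maximizer has $s\le v^{-1/\alpha}$. On this range, $s^{-\alpha}e^{-M^2/(4s^2)}\to0$ uniformly as $M\to\infty$. Consequently, on the same range,

$$
J_F\le V_\theta(G)+o(1)\ \text{ if }\mu\ge-M/2,\qquad J_F\le v+o(1)\ \text{ if }\mu\le-M/2 .
$$

For large $M$, all maximizers at $\theta_1$ have $\mu>-M/2$, and all maximizers at $\theta_2$ have $\mu<-M/2$.

(c) Let $\alpha=1$, and define

$$
F_{q,\eta}=qU_\eta+(1-q)U_1,\qquad F_0=F_{c,0},\qquad A=(1-c)(1-\theta)\sqrt\pi/2 .
$$

At $\mu=\lambda sa$ with $\lambda>0$ fixed and $s\to0$,

$$
J_{F_0}=A+s\{(1-c)\theta\lambda-c\lambda^2\}+o(s).
$$

Taking $\lambda$ small shows that $V:=V_\theta(F_0)>A$. Write $V=A+3\zeta$.

Suppose that $s\le\delta$, $c\le q\le c+\delta$ and $J_{F_{q,\eta}}>0$, with $\delta$ small. Then $\int(1-k)\,dU_\eta\le2\delta/c\le6\delta$. By Markov's inequality, the interval $\{1-k\le12\delta\}$ has $U_\eta$-measure at least $1/2$. It contains $\mu$ and has length $O(\sqrt\delta\,s)$. Hence $\eta$ and $|\mu|$ are $O(\sqrt\delta\,s)$. Using $\int_0^1k\le|\mu|+b\sqrt\pi/2$, and setting $S(c,0)=0$, we obtain

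$$
J_{F_{q,\eta}}\le S(q,\eta)+A+O(\sqrt\delta). \tag{A6}
$$

In particular, $\{J_{F_0}\ge A+\zeta\}$ is compact, and the maximizers of $J_{F_0}$ satisfy $\mu\ge\mu_0$ for some $\mu_0>0$. Fix $\delta$ so small that the remainder in (A6) is below $\zeta$ and the preceding bound gives $|\mu|<\mu_0/2$.

By Lemma A4, $\Gamma_q=\{\eta:\zeta\le S(q,\eta)\le V+1\}$ is a compact interval in $(0,\infty)$ that shrinks to 0 as $q\downarrow c$. On $\{s\ge\delta\}$, we have $J_{F_{q,\eta}}\to J_{F_0}$ uniformly, also in $\eta\in\Gamma_q$. So for $q$ close to $c$, the maximum is at least $V-o(1)$, and every maximizer is of one of two types:

- narrow, with $s\le\delta$ and $\mu<\mu_0/2$;
- wide, with $s>\delta$, $\mu>\mu_0/2$ and value at most $V+o(1)$.

At the endpoint where $S=\zeta$, (A6) excludes narrow maximizers. At the endpoint where $S=V+1$, the maximum is at least $V+1$, which excludes wide ones.

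The set of $\eta\in\Gamma_q$ having a maximizer with $\mu\le\mu_0/2$ is closed, by continuity and Lemma A1. The same holds for $\mu\ge\mu_0/2$. These two nonempty sets cover the interval $\Gamma_q$, so they intersect. No maximizer has $\mu=\mu_0/2$, so a common point gives two distinct locations. □

**Lemma A6.** *Let $Y$ have a positive density on $\mathbb R$ and finite moments of all orders. Let $u,w,\xi$ be nondecreasing Lipschitz functions of $Y$ with $\mathbb Eu=\mathbb Ew=0$. Then*

$$
\mathbb E[uw]\,\mathbb E[Y\xi uw]-\mathbb E[Yuw]\,\mathbb E[\xi uw]\ \ge\ \mathbb E[uw]\,\mathbb E[Yu]\,\mathbb E[\xi w].
$$

**Proof.** Define

$$
\Lambda=\mathbb E[uw],\qquad \lambda(E)=\mathbb E[uw;Y\in E],\qquad U(x)=\mathbb E[u;Y>x],\qquad W(x)=\mathbb E[w;Y>x].
$$

Fix $x\le t$. Let $p_-,p_+$ be the probabilities of $\{Y\le x\}$ and $\{Y>t\}$. Denote the conditional means of $(u,w)$ on these events by $(-u_-,-w_-)$ and $(u_+,w_+)$. The numbers $u_\pm,w_\pm$ are nonnegative. Monotonicity and centering give

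$$
U(x)=p_-u_-\le u_+,\qquad W(t)=p_+w_+\le w_- .
$$

Let $C_\pm$ be $p_\pm$ times the conditional covariance of $u$ and $w$ on the respective event. By Chebyshev's association inequality, $C_\pm\ge0$. The product $(u-u_+)(w+w_-)$ is nonpositive on $\{x<Y\le t\}$, and its integrals over the two outer events are $C_-$ and $C_+$. Hence

$$
\Lambda\le u_+w_-+C_-+C_+ .
$$

It follows that

$$
\begin{aligned}
\lambda((-\infty,x])\,\lambda((t,\infty))&=(p_-u_-w_-+C_-)(p_+u_+w_++C_+)\\
&\ge p_-u_-\,p_+w_+\,(u_+w_-+C_-+C_+)\ \ge\ \Lambda\,U(x)W(t).
\end{aligned}
$$

Exchanging the roles of $u$ and $w$ treats the case $x>t$. Thus, for all $x$ and $t$,

$$
\lambda((-\infty,x\wedge t])\,\lambda((x\vee t,\infty))\ge\Lambda\,U(x)W(t).
$$

Integrate against $\xi'(t)\,dx\,dt$. The right side becomes $\Lambda\,\mathbb E[Yu]\,\mathbb E[\xi w]$. By Fubini's theorem, as in Hoeffding's covariance identity [18], the left side becomes

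$$
\tfrac12\iint(y-y')\{\xi(y)-\xi(y')\}\,d\lambda(y)\,d\lambda(y').
$$

Expanding the product gives the left side of the assertion. □

**Proof of Theorem 3.** By Lemma A3, (A1) has a unique solution $m=m(a,b)$, which maximizes $B(\cdot,a,b)$. The maximum $P(a,b)$ is strictly increasing in each argument. Let $\nu$ have density $fk/P$ with $\mu=m$, and put $D(a,b)=\mathbb E_\nu[(Y-m)w]$. Equation (A2) becomes

$$
P(a,b)\{\alpha-D(a,b)\}=\alpha c. \tag{A7}
$$

*Step 1: $D$ is nonincreasing in $a$ and in $b$.* First replace $f$ by its convolution with a centered normal density. The result is positive, smooth and log-concave [16], and $u=-f'/f$ is nondecreasing and Lipschitz. Integration by parts gives $\mathbb E_\nu(u+w)=0$ and $\mathbb E_\nu[Y(u+w)]=1$. With (A1), this yields

$$
\mathbb E_\nu u=\mathbb E_\nu w=0,\qquad D=1-\mathbb E_\nu[Yu].
$$

Since $w$ is strictly increasing and $u$ is not constant, $\mathbb E_\nu[uw]>0$. The implicit function theorem, applied to $\int ufk\,dy=0$, shows that $m$ is continuously differentiable.

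Let a dot denote the total derivative in $\log a$ or in $\log b$. Then $\dot k=\xi wk$, where

$$
\xi(y)=\dot m+\min(y-m,0)\qquad\text{or}\qquad\xi(y)=\dot m+\max(y-m,0),
$$

respectively. In both cases $\xi$ is nondecreasing. Differentiating $\int ufk\,dy=0$ gives $\mathbb E_\nu[\xi uw]=0$. Lemma A6 now yields

$$
-\dot D=\mathbb E_\nu[Y\xi uw]-\mathbb E_\nu[Yu]\,\mathbb E_\nu[\xi w]\ge0 .
$$

Let the variance of the smoothing density tend to zero. The densities converge in $L_1$, so $B$ converges uniformly in $\mu$. Its unique maximizer $m$ converges, and hence so does $D$. Monotonicity passes to the limit.

*Step 2: comparison of stationary points.* At a solution of (A7) we have $\alpha-D>0$. By Step 1, two distinct solutions $(a_1,b_1)$ and $(a_2,b_2)$ cannot be ordered coordinatewise, since the larger would give a strictly larger left side.

Solutions with the same ratio $a/b$ are ordered coordinatewise. So there is at most one stationary point at each level, and Lemma A1 supplies it as the minimizer. If $\kappa_1<\kappa_2$, the only remaining possibility is $a_2>a_1$ and $b_2<b_1$. Lemma A3 then gives $\mu_2>\mu_1$. □

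**Proof of Corollary 1.** Suppose that no such $\epsilon$ exists. Then there are $H_j\to F$ in Kolmogorov distance, levels $\tau_{1j},\tau_{2j}\in[\delta,1-\delta]$ with $\tau_{2j}-\tau_{1j}\ge\delta$, and minimizers with $\mu_{1j}\ge\mu_{2j}$. By Lemma A1, the levels and minimizers converge along a subsequence. The criteria converge locally uniformly, so the limits are minimizers for $F$ that violate (2). This contradicts Theorem 1 or Theorem 3.

The replacements change the empirical distribution by at most $\epsilon/2$. The sample statement follows from the inequality $\mathbb P(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$ of [19], with $t=\epsilon/2$. □

**Proof of Corollary 2.** In model (3),

$$
L_\tau(\boldsymbol x^T\boldsymbol\beta',\boldsymbol x^T\boldsymbol\gamma';F_{y|\boldsymbol x})
=(\boldsymbol x^T\boldsymbol\gamma)^{-\alpha}L_\tau\Big(\frac{\boldsymbol x^T(\boldsymbol\beta'-\boldsymbol\beta)}{\boldsymbol x^T\boldsymbol\gamma},\frac{\boldsymbol x^T\boldsymbol\gamma'}{\boldsymbol x^T\boldsymbol\gamma};F\Big).
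$$

If $(\mu,\sigma)$ minimizes $L_\tau(\cdot,\cdot\,;F)$, then $(\boldsymbol\beta+\mu\boldsymbol\gamma,\sigma\boldsymbol\gamma)$ minimizes this expression for almost every $\boldsymbol x$, and the minimum is integrable. Every minimizer of the expectation therefore satisfies

$$
\frac{\boldsymbol x^T(\boldsymbol\beta^\tau-\boldsymbol\beta)}{\boldsymbol x^T\boldsymbol\gamma}\in\mathcal R_\tau(F)\quad\text{almost surely}.
$$

The ordering follows from (2). When $\mathcal R_\tau(F)=\{\mu_\tau\}$, linear independence of the covariates gives $\boldsymbol\beta^\tau=\boldsymbol\beta+\mu_\tau\boldsymbol\gamma$. Both support identities then follow from $\mu_{\tau_1}\ne\mu_{\tau_2}$. □
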